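\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pb}{\bar p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\vol}{vol}

\title{\bf The Computational Cost of Atom Skipping:\\ Approximate Inference in the Plaid Atoms Model Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Plaid Atoms Model (PAM) of Bi and Ji modifies the hierarchical Dirichlet process (HDP) by letting each group retain an atom with probability $p$ and skip it otherwise. HDP partition probabilities can be evaluated in polynomial time, and no comparable formula is known for PAM. We show that none exists unless $\mathrm P=\mathrm{NP}$. For every fixed rational $p\in(0,1)$, and also under the beta and gamma hyperpriors proposed for the model, there is a $c_0>0$ such that approximating the probability of a partition of $N$ observations within a factor $e^{c_0N}$ is NP-hard. The number of groups is part of the input, and two observations per group suffice. For fixed hyperparameters an elementary formula is accurate within $e^{O(N)}$, so the order of the exponent is sharp. For a predictive probability, and for the posterior probability that a cluster is absent from a group with one observation, it is NP-hard to improve by any constant on the worst-case error of a guess that ignores the data. Posterior sampling of the cluster labels in polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$. The hardness of absence probabilities and of sampling extends to univariate Gaussian mixtures with a fixed normal-inverse-gamma base measure and unbounded data.
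\end{abstract}

\noindent{\it Keywords:} Atom skipping; Computational complexity; Dependent clustering; Hierarchical Dirichlet process; Partition probability function; Stick-breaking process.

\section{Introduction}\label{sec:intro}

A Bayesian nonparametric prior for grouped data acts on clustering through the probabilities that it assigns to partitions of the observations. These probabilities determine marginal likelihoods and predictive rules, and they are the starting point of marginal samplers. For the hierarchical Dirichlet process (HDP) \citep{teh2006} they are explicit \citep{camerlenghi2019} and can be evaluated in polynomial time, however many groups there are.

The HDP gives every atom a positive weight in every group. \citet{bi2023} remove this restriction with the Plaid Atoms Model (PAM), in which group $j$ retains each atom with probability $p_j$. One can then report the posterior probability that a cluster is absent from a group. They note that they have no closed form for the partition probabilities of PAM, and they use a slice sampler in place of the Chinese restaurant franchise. Since PAM becomes the HDP at $p_j=1$, one might expect further analysis to recover a usable formula, at least approximately or when $p_j$ is near one.

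We show that this cannot be done unless $\mathrm P=\mathrm{NP}$. Our lower bounds hold for every common rational value $p_j=p\in(0,1)$ and for beta priors on the $p_j$'s, with concentration parameters that are fixed or have gamma priors. They are worst-case bounds in which the number of groups grows with the input.
\begin{enumerate}
\item The probability of a partition of $N$ observations is NP-hard to approximate within a factor $e^{c_0N}$, for some $c_0>0$, even when no group has more than two observations (Theorem~\ref{th:lower}). For fixed hyperparameters, a product of factorials achieves a factor $e^{O(N)}$ (Theorem~\ref{th:upper}).
\item Suppose the partition is known, and consider a group with one observation. The probability that its next observation joins the same cluster, and the probability that another given cluster is absent from it, lie in explicit intervals. It is NP-hard to tell one end of either interval from the other. The cluster labels cannot be sampled approximately in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th:post}).
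\item Absence probabilities and sampling remain hard for the univariate Gaussian mixture used by \citet{bi2023}, when the data may be arbitrary rational numbers (Theorem~\ref{th:gauss}).
\end{enumerate}
For example, under the Jeffreys prior used in their simulations, it is NP-hard to decide whether a posterior probability of absence is below $0.26$ or above $0.99$.

The proofs use a feature created by skipping. In PAM an atom can take almost the whole top-level stick while a fixed fraction of the groups pass over it. Each of those groups then puts nearly all its mass on a single later atom. Two clusters that appear together in a group therefore cannot both lie after such an atom, except at a large cost in likelihood. To arrange the atoms, the posterior has to find a large independent set in a graph.

Section~\ref{sec:review} reviews the models and related work. Section~\ref{sec:con} constructs the hard datasets. Section~\ref{sec:eppf} treats partition probabilities, Section~\ref{sec:post} treats posterior inference, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

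\section{Review of Related Models and Results}\label{sec:review}

\subsection{Models for Grouped Data}

There are $J$ groups, of sizes $n_1,\ldots,n_J\ge1$, and $N=\sum_jn_j$. Group $j$ has a random distribution $G_j=\sum_k\pi_{jk}\delta_{\phi_k}$, where the atoms $\phi_k$ are i.i.d.\ from a nonatomic $H$. Given the weights, the labels $z_{ij}$ are independent with $\Pr(z_{ij}=k)=\pi_{jk}$. Equal labels define a partition $\C$ of all $N$ observations into $K$ clusters. Let $n_{jc}$ be the number of observations of group $j$ in cluster $c$. We write $\Pi(\C)$ for the prior probability of $\C$, known as the partially exchangeable partition probability function. As an input to an algorithm, $\C$ is listed observation by observation.

\paragraph{Review of HDP:}
Let $v_k$ be i.i.d.\ $\mathrm{Beta}(1,\gamma)$, and put $T_k=\prod_{i\le k}(1-v_i)$ and $\beta_k=v_kT_{k-1}$. The HDP takes
\[
\pi_{jk}=\pi'_{jk}\prod_{i<k}(1-\pi'_{ji}),\qquad \pi'_{jk}\sim\mathrm{Beta}(\alpha\beta_k,\alpha T_k),
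\]
independently given $\bm v=(v_k)$. Write $(x)_r=x(x+1)\cdots(x+r-1)$ and define coefficients by
\[
\prod_j(x)_{n_{jc}}=\sum_{r\ge1}a_{cr}x^r,\qquad \prod_c\sum_{r\ge1}a_{cr}(r-1)!\,x^r=\sum_rb_rx^r .
\]
The known expression for the partition probability \citep{camerlenghi2019} can be arranged as
\begin{equation}\label{eq:hdp}
\Pi_{\mathrm{HDP}}(\C)=\frac{\gamma^K}{\prod_j(\alpha)_{n_j}}\sum_{r=K}^N\frac{b_r\alpha^r}{(\gamma)_r}.
\end{equation}
Only polynomials of degree at most $N$ have to be multiplied. For fixed rational $\alpha$ and $\gamma$, partition probabilities and one-step predictive probabilities are thus computable exactly in polynomial time.

\paragraph{Review of PAM:}
\citet{bi2023} replace the law of the group-level sticks by
\[
\pi'_{jk}\mid\bm v,\alpha,p_j\ \sim\ p_j\,\mathrm{Beta}(\alpha\beta_k,\alpha T_k)+(1-p_j)\,\delta_0 .
\]
Our $v_k$ and $\alpha$ are their $\beta_k'$ and $\alpha_0$. We use the following specification, which includes their hyperpriors.

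\begin{assume}\label{as}
The $p_j$'s are i.i.d.\ from $\nu$, which is a point mass in $(0,1)$ or a beta distribution. Each of $\alpha$ and $\gamma$ is a positive constant or has a gamma prior. These priors are independent. Their numerical parameters are rational, fixed in advance, and not part of the input.
\end{assume}

For $p\sim\nu$, put
\[
\pb=\E[p],\qquad q=\frac{\E[p^2]}{\E[p]},\qquad q'=\frac{\E[p^2(1-p)]}{\E[p(1-p)]}.
\]
Then $0<q'\le q<1$. For a point mass at $p$ all three equal $p$. For $\mathrm{Beta}(1/2,1/2)$, $q=3/4$.

\subsection{Other Related Work}

\citet{dangelo2025} thin the sticks of a single Dirichlet process and derive correlations and results on expected numbers of clusters. \citet{franzolini2025} develop partition probabilities and predictive rules for a general class of multivariate species sampling models. \citet{franzolini2026} bound the cost of an iteration of Dirichlet process slice samplers.

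The closest lower bounds that we know concern other models. Approximate inference is NP-hard in Bayesian networks \citep{dagum1993}. \citet{sontag2011} prove hardness results for latent Dirichlet allocation, with the topics supplied as input. \citet{arora2012} prove that maximum likelihood estimation of a topic model is NP-hard, and we borrow from them the device of encoding an edge as a document with two words. In our setting the prior is fixed, the cluster of each observation may be revealed, and the same problem without skipping is solved by \eqref{eq:hdp}.

\section{Proposed Construction}\label{sec:con}

\subsection{Groups with Two Observations}

Throughout this subsection we condition on $\alpha$ and $\bm v$, so that the groups' weights are i.i.d. Define
\[
S_k(p)=\prod_{i\le k}(1-pv_i),\qquad w_k=\E[pv_kS_{k-1}(p)],\qquad \rho_k=\frac{\alpha T_{k-1}}{1+\alpha T_{k-1}},\qquad \rho=\rho_1=\frac{\alpha}{1+\alpha}.
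\]
One observation has label $k$ with probability $w_k$. For fixed $p$, these are the weights of the fractional stick-breaking process of \citet{bi2023}. Let $\E_l$ denote expectation over $p$ given one observation with label $l$, that is, under the law proportional to $pS_{l-1}(p)\,\nu(dp)$. Let $P(k,l)=\E[\pi_{jk}\pi_{jl}]$ be the probability that two observations of a group have labels $k$ and $l$. Put
\[
\tau_k=\frac{P(k,k)}{w_k},\qquad r(k,l)=\frac{P(k,l)}{w_kw_l}\quad(k\ne l).
\]
For $h\neq l$, let $A(l,h)$ be the probability that $\pi_{jh}=0$ given one observation in group $j$, with label $l$.

\begin{lemma}\label{lem:pair}
Let $D_k(p)=\prod_{i<k}\{1-v_i\rho_i\,p(1-v_i)/(1-pv_i)\}$. Then $(1+\alpha T_{k-1})/(1+\alpha)\le D_k\le1$, and
\begin{equation}\label{eq:pair}
\tau_l=\{1-(1-v_l)\rho_l\}\,\E_l[D_l],\qquad
P(k,l)=w_lv_k\rho_k\,\E_l\Big[D_k\frac{p(1-v_k)}{1-pv_k}\Big]\quad(k<l).
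\end{equation}
Also, $A(l,h)=\E_l[1-p]$ if $l<h$, and $A(l,h)=\E_l[(1-p)/(1-pv_h)]$ if $l>h$. Consequently $\tau_l\ge1/(1+\alpha)$, $A(l,h)\ge1-q$, and $P(k,l)\le v_kv_l$ for $k\ne l$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:pair}.

No $w_h$ can exceed $\pb$. The next lemma shows that an atom whose weight is close to this limit separates the other atoms into two classes.

\begin{lemma}\label{lem:bar}
Let $\delta>0$ be sufficiently small, put $\eta=\sqrt\delta$, and suppose $w_h\ge\pb(1-2\delta)$. Let $k,k'<h<l,l'$ with $k\ne k'$ and $l\ne l'$. The following hold with constants that depend only on $\nu$.
\begin{enumerate}
\item For every $\alpha$,
\[
P(l,h)\le C\delta w_l,\quad \tau_k\le\frac1{1+\alpha}+C\delta,\quad A(k,h)=1-q+O(\delta),\quad A(l,h)=1-O(\delta).
\]
\item If $(1+\alpha)\delta\le\eta$, then
\begin{gather*}
\tau_k=(1-\rho)e^{O(\eta)},\qquad \tau_l=e^{O(\eta)},\qquad P(k,h)=w_k\,\rho q\,e^{O(\eta)},\\
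r(k,k')=\frac{\rho q}{\pb}e^{O(\eta)},\qquad r(k,l)\le\frac{\rho q'}{\pb}e^{O(\eta)},\qquad r(l,l')\le C\rho\eta .
\end{gather*}
If also $\sum_{h<i<l}v_i\le\delta$, then $r(k,l)=(\rho q'/\pb)e^{O(\eta)}$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:bar}. Moving a cluster behind atom $h$ thus gains a factor of about $1+\alpha$ for each tied pair in it. Each group that contains two different clusters behind $h$ pays a factor $O(\eta)$.

\subsection{From a Graph to a Grouped Dataset}\label{sec:design}

Let $\ind(\Gamma)$ be the largest size of an independent set in a graph $\Gamma$. We use the following result of \citet{berman1999}. There are rational constants $x_*\in(0,1)$ and $\eps_*>0$ such that, for graphs $\Gamma$ with $n$ vertices and maximum degree at most three, it is NP-hard to distinguish
\begin{equation}\label{eq:gap}
\text{YES: }\ind(\Gamma)\ge(x_*+\eps_*)n\qquad\text{from}\qquad\text{NO: }\ind(\Gamma)\le(x_*-\eps_*)n .
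\end{equation}

\paragraph{An auxiliary multigraph:}
Choose positive integers $\ell,\ell'$ with $\ell'/d=x_*$, where $d=3\ell+\ell'$. Let $V$ be the vertex set of $\Gamma$ and $U=V\cup\{s,g\}$, with two new vertices $s$ and $g$. The multigraph $\Gamma^+$ on $U$ has $\ell$ copies of each edge of $\Gamma$. In addition, each $u\in V$ is joined to $s$ by $\ell'$ edges and to $g$ by $\ell(3-\deg_\Gamma u)$ edges.

In $\Gamma^+$, each $u\in V$ has degree $d$ and $s$ has degree $x_*dn$. Every edge has an end in $V$, so the number $m$ of edges satisfies $dn/2\le m\le dn$. For $I\subseteq U$, let $\vol(I)$ be the sum of the $\Gamma^+$-degrees in $I$, and let $x(I)=\vol(I)/m$. Among the independent sets $I\subseteq V\cup\{s\}$ of $\Gamma^+$, the largest value of $x(I)$ is
\[
\hat x=\frac dm\max\{\ind(\Gamma),\,x_*n\}\le1 .
\]

\paragraph{Constants:}
Fix $\eps\in(0,1/2)$, and fix $\kappa>0$ with $\E[p^{-\kappa}]<\infty$. Put $\rho_-=\alpha/(1+\alpha)$ if $\alpha$ is fixed, and $\rho_-=1/2$ otherwise. Choose a positive integer $t$ with
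\begin{equation}\label{eq:t}
\kappa t>1,\qquad (q'/q)(1-\rho_-)^{-t}\ge e .
\end{equation}
Put $\xi=1/(8td)$ and $L=(7+6t)/\xi$. Choose an integer $L'\ge L$ with $(L'+1)/(L'+1+L+2t)\ge1-\eps/2$, and put $Q=2+2t+L+L'$. Lastly, let $\delta$ be the reciprocal of a large integer, and set
\[
\eta=\sqrt\delta,\qquad Z=\delta^{-3},\qquad Z_0=\lfloor\pb(1-\delta)Z\rfloor .
\]
None of these constants depends on $\Gamma$.

\paragraph{The dataset:}
There is a cluster for each vertex in $U$, an \emph{anchor} cluster $o$, and $(Z-Z_0-Q)m$ \emph{filler} clusters. A group $(u,u')$ has one observation in cluster $u$ and one in cluster $u'$. One \emph{copy} of the design consists of
\begin{enumerate}
\item for each edge $\{u,u'\}$ of $\Gamma^+$, one group $(u,u')$, $t$ groups $(u,u)$ and $t$ groups $(u',u')$;
\item $Lm$ groups $(g,g)$ and $L'm$ groups $(g,o)$;
\item $Z_0m$ groups with a single observation in $o$, and one group with a single observation in each filler.
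\end{enumerate}
The first item encodes the graph. The second keeps $g$ ahead of the anchor and controls $\alpha$. The third drives the weight of the anchor toward $\pb$ and uses up the remaining mass.

The partition $\C_\Gamma$ consists of $R=n^2$ copies, all using the same clusters, and one \emph{query group} with a single observation in $s$. With $M=Zm$, we have $K\le M$ and $RM\le N\le3RM$. Thus $\C_\Gamma$ can be written down in polynomial time.

\section{Properties of the Partition Probabilities}\label{sec:eppf}

\subsection{Properties of the Construction}

A \emph{state} is a triple $(\alpha,\bm v,\lambda)$, where $\lambda$ assigns distinct labels to the clusters. We abbreviate $w_{\lambda(c)}$ to $w_c$, and similarly for the other quantities. A state is \emph{regular} if
\[
w_o\ge\pb(1-2\delta),\qquad \lambda(g)<\lambda(o),\qquad 1+\alpha\le\delta^{-\xi}.
\]
Both parts of Lemma~\ref{lem:bar} then apply with $h=\lambda(o)$. Let $I=\{u\in U:\lambda(u)>\lambda(o)\}$. Obtain $I^\circ$ by deleting from $I$ every vertex of $V$ that has a $\Gamma^+$-neighbor in $I$. In a regular state, $I^\circ=\{s\}$ if $s\in I$, and otherwise $I^\circ$ is an independent set of $\Gamma$.

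For $c\ne o$, let $M_c$ be the number of groups in one copy that contain $c$, and let $M_o=Z_0m$. Then $\sum_cM_c=M$. Put $f_c=M_c/M$ and $\Lambda_0=\prod_cf_c^{M_c}$. For $x\in[0,1]$ define
\[
\psi(\rho,x)=(L'+1)\log(q\rho)+\{L+(2-x)t\}\log(1-\rho)+x\log(q'/q)-\log\pb .
\]
If $\alpha$ is fixed, let $\rho(x)=\alpha/(1+\alpha)$. Otherwise let $\rho(x)$ be the maximizer of $\psi(\cdot,x)$, namely
\[
\rho(x)=\frac{L'+1}{L'+1+L+(2-x)t}\ \ge\ 1-\frac\eps2 .
\]
Put $\Psi(x)=\psi(\rho(x),x)$. By \eqref{eq:t}, $\psi(\rho,\cdot)$ has slope at least one when $\rho\ge\rho_-$. Hence
\begin{equation}\label{eq:slope}
\Psi(x')\ge\psi(\rho(x),x')\ge\Psi(x)+x'-x\qquad(0\le x\le x'\le1).
\end{equation}

\begin{prop}\label{prop:main}
Under Assumption~\ref{as} there is a constant $C_1$, independent of $\delta$ and $\Gamma$, such that the following hold for all sufficiently small $\delta$ and all $n\ge n_0(\delta)$.
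\begin{enumerate}
\item $\big|\log\Pi(\C_\Gamma)-R\log\Lambda_0-Rm\Psi(\hat x)\big|\le C_1\eta Rm$.
\item Given $\C_\Gamma$, with posterior probability at least $1-e^{-\eta Rm}$, the state is regular and
\[
\psi(\rho,x(I^\circ))\ge\Psi(\hat x)-C_1\eta .
\]
\end{enumerate}
\end{prop}
\noindent The proof is in Appendix~\ref{app:main}.

\subsection{Lower and Upper Bounds}

Part 1 of Proposition~\ref{prop:main} allows the two cases of \eqref{eq:gap} to be read from the partition probability.

\begin{theo}\label{th:lower}
Under Assumption~\ref{as} there is a $c_0>0$ for which it is NP-hard, given a partition $\C$ of $N$ grouped observations, to compute a number between $e^{-c_0N}\Pi(\C)$ and $e^{c_0N}\Pi(\C)$. This holds even if $n_j\le2$ for all $j$.
\end{theo}
\noindent The proof is in Appendix~\ref{app:lower}.

We next show that the order of the exponent is right when the hyperparameters are fixed. Let $N_c$ be the number of groups that contain cluster $c$, and let $N_+=\sum_cN_c$.

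\begin{theo}\label{th:upper}
Fix $p_j=p\in(0,1]$ and $\alpha,\gamma>0$. There is a constant $C_0$ such that, for all group sizes and all partitions $\C$,
\[
e^{-C_0N}\le\frac{\Pi(\C)}{\widehat\Pi(\C)}\le e^{C_0N},\qquad\text{where }\ \widehat\Pi(\C)=\frac{\prod_cN_c!}{N_+!}\prod_{j=1}^J\frac{\prod_cn_{jc}!}{n_j!}.
\]
\end{theo}
\noindent The proof is in Appendix~\ref{app:upper}.

\begin{remark}
Suppose $\mathrm P\ne\mathrm{NP}$ and fix rational hyperparameters. At $p=1$, $\Pi(\C)$ is computable exactly in polynomial time. For every $p<1$, the best worst-case error for $\log\Pi(\C)$ in polynomial time is of order $N$. This order is attained by a formula that does not involve $p$, $\alpha$ or $\gamma$.
\end{remark}

\section{Posterior Inference}\label{sec:post}

\subsection{Prediction and Absent Clusters}

A hard normalizing constant need not make posterior summaries hard. For PAM it turns out that they are hard as well. Let group $j$ have one observation, and let $c$ be a cluster of $\C$ that does not contain it. Define
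\[
\mathrm{Tie}_j(\C)=\Pr(z_{2j}=z_{1j}\mid\C),\qquad \mathrm{Abs}_{jc}(\C)=\Pr(\pi_{j\lambda(c)}=0\mid\C),
\]
where $z_{2j}$ is the label of a future observation. Let $\tau_{\min}=1/(1+\alpha)$ if $\alpha$ is fixed, and $\tau_{\min}=0$ if $\alpha$ has a gamma prior.

\begin{theo}\label{th:post}
Under Assumption~\ref{as}, every $\C$ satisfies $\mathrm{Tie}_j(\C)\in[\tau_{\min},1]$ and $\mathrm{Abs}_{jc}(\C)\in[1-q,1]$. For every sufficiently small $\eps>0$ the following hold, even if all groups have at most two observations.
\begin{enumerate}
\item It is NP-hard to distinguish $\mathrm{Tie}_j(\C)\le\tau_{\min}+\eps$ from $\mathrm{Tie}_j(\C)\ge1-\eps$.
\item It is NP-hard to distinguish $\mathrm{Abs}_{jc}(\C)\le1-q+\eps$ from $\mathrm{Abs}_{jc}(\C)\ge1-\eps$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for every $\C$, labels $\bm Z=(z_{ij})$ whose law is within total variation distance $1-\eps$ of their posterior law.
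\end{enumerate}
\end{theo}
\noindent The proof is in Appendix~\ref{app:post}. The gaps in parts 1 and 2 cannot be widened. Unless $\mathrm P=\mathrm{NP}$, reporting the midpoint of the interval has the smallest worst-case error among polynomial-time algorithms. Neither quantity depends on how the atoms are numbered, so a different representation of PAM would not help.

\subsection{Gaussian Mixtures}

In applications the partition is latent. For continuous data, \citet{bi2023} take $\phi_k=(\mu_k,\sigma_k^2)$ and $y_{ij}\sim N(\mu_{z_{ij}},\sigma^2_{z_{ij}})$. The base measure is given by $\mu_k\mid\sigma_k^2\sim N(\mu_0,\sigma_k^2/\kappa_0)$ and $\sigma_k^2\sim\mathrm{IG}(a_0,b_0)$.

\begin{theo}\label{th:gauss}
Consider this mixture under Assumption~\ref{as}, with fixed rational $\mu_0$ and fixed $\kappa_0,a_0,b_0>0$. The input is a set of rational observations written in binary, at most two per group. For every sufficiently small $\eps>0$, it is NP-hard to distinguish whether the posterior probability that the cluster of a given observation has zero weight in a given group is at most $1-q+\eps$ or at least $1-\eps$. Part 3 of Theorem~\ref{th:post} also holds for the posterior of $\bm Z$ given these data.
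\end{theo}
\noindent The proof is in Appendix~\ref{app:gauss}.

\begin{remark}
The slice sampler of \citet{bi2023} updates $\bm Z$. By Theorem~\ref{th:gauss}, no refinement of it whose initialization and steps take polynomial time can approach the posterior in polynomially many steps on all datasets, unless $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

\section{Discussion}\label{sec:disc}

Any fixed amount of atom skipping changes the worst-case complexity of the HDP. The change is already present when the clusters are known and the groups are pairs. Its source is the order of the atoms, which can be summed out of the HDP but encodes a hard optimization problem in PAM.

Our results have several limitations. They concern worst-case data, and they do not show that the slice sampler mixes slowly on the examples of \citet{bi2023}. The constant $c_0$ is very small, and the data in Theorem~\ref{th:gauss} span many orders of magnitude. The construction uses many groups, so the complexity for fixed $J$ remains open. We prove the matching upper bound only for fixed hyperparameters. Lastly, the argument needs a finite group-level concentration $\alpha$, and does not cover the thinned process of \citet{dangelo2025}.

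\begin{thebibliography}{99}
\bibitem[Arora et~al.(2012)]{arora2012} S.~Arora, R.~Ge, and A.~Moitra. Learning topic models: going beyond SVD. In \emph{Proceedings of FOCS}, 1--10, 2012.
\bibitem[Berman and Karpinski(1999)]{berman1999} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{Proceedings of ICALP}, LNCS 1644, 200--209, 1999.
\bibitem[Bi and Ji(2023)]{bi2023} D.~Bi and Y.~Ji. A class of dependent random distributions based on atom skipping. arXiv:2304.14954, 2023.
\bibitem[Camerlenghi et~al.(2019)]{camerlenghi2019} F.~Camerlenghi, A.~Lijoi, P.~Orbanz, and I.~Pr\"unster. Distribution theory for hierarchical processes. \emph{Annals of Statistics}, 47:67--92, 2019.
\bibitem[Dagum and Luby(1993)]{dagum1993} P.~Dagum and M.~Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. \emph{Artificial Intelligence}, 60:141--153, 1993.
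\bibitem[D'Angelo et~al.(2025)]{dangelo2025} L.~D'Angelo, B.~Nipoti, and A.~Ongaro. Dependent Dirichlet processes via thinning. arXiv:2506.18223, 2025.
\bibitem[Franzolini and Gaffi(2026)]{franzolini2026} B.~Franzolini and F.~Gaffi. Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878, 2026.
\bibitem[Franzolini et~al.(2025)]{franzolini2025} B.~Franzolini, A.~Lijoi, I.~Pr\"unster, and G.~Rebaudo. Multivariate species sampling models. arXiv preprint, 2025.
\bibitem[Gnedin and Pitman(2005)]{gnedin2005} A.~Gnedin and J.~Pitman. Regenerative composition structures. \emph{Annals of Probability}, 33:445--479, 2005.
\bibitem[Pitman(2006)]{pitman2006} J.~Pitman. \emph{Combinatorial Stochastic Processes}. Springer, 2006.
\bibitem[Sontag and Roy(2011)]{sontag2011} D.~Sontag and D.~M. Roy. Complexity of inference in latent Dirichlet allocation. In \emph{Advances in Neural Information Processing Systems 24}, 2011.
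\bibitem[Teh et~al.(2006)]{teh2006} Y.~W. Teh, M.~I. Jordan, M.~J. Beal, and D.~M. Blei. Hierarchical Dirichlet processes. \emph{Journal of the American Statistical Association}, 101:1566--1581, 2006.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

We use Chebyshev's association inequality in the following form: reweighting a distribution of $p$ by a positive nonincreasing function of $p$ does not increase its mean. In particular, $q'\le q$ and $\E_{l+1}[p]\le\E_l[p]\le q$.

\subsection{Proof of Lemma \ref{lem:pair}}\label{app:pair}

Drop the group index. Given $p$, the sticks are independent, and the beta moments give
\[
\E[\pi'_i]=pv_i,\qquad \E[\pi'_i(1-\pi'_i)]=pv_i(1-v_i)\rho_i .
\]
Hence $\E[\pi_i'^2]=pv_i\{1-(1-v_i)\rho_i\}$ and $\prod_{i<k}\E[(1-\pi'_i)^2]=S_{k-1}D_k$. It follows that
\begin{align*}
\E[\pi_l^2\mid p]&=S_{l-1}D_l\,pv_l\{1-(1-v_l)\rho_l\},\\
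\E[\pi_k\pi_l\mid p]&=S_{k-1}D_k\,pv_k(1-v_k)\rho_k\,\frac{S_{l-1}}{S_k}\,pv_l\qquad(k<l).
\end{align*}
Averaging over $p$ gives \eqref{eq:pair}.

Since $p(1-v_i)\le1-pv_i$, the $i$th factor of $D_k$ lies between $1-v_i\rho_i=(1+\alpha T_i)/(1+\alpha T_{i-1})$ and $1$. The lower bounds telescope to the stated bound on $D_k$. Combining this with $1-\rho_l=1/(1+\alpha T_{l-1})$ gives $\tau_l\ge1/(1+\alpha)$. For $k<l$, we also get $P(k,l)\le w_lv_k\le v_lv_k$.

Almost surely, $\pi_h=0$ exactly when $\pi'_h=0$. Given $p$, the joint probability of this event and the label $l$ is $(1-p)pv_lS_{l-1}$ if $l<h$. If $l>h$, it is the same expression divided by $1-pv_h$. This proves the formulas for $A(l,h)$, and both are at least $1-\E_l[p]\ge1-q$. \qed

\subsection{Proof of Lemma \ref{lem:bar}}\label{app:bar}

Put $X=\sum_{i<h}v_i$. From $v_h\E[pS_{h-1}]\ge\pb(1-2\delta)$ we get $v_h\ge1-2\delta$ and $\E[p(1-S_{h-1})]\le2\delta\pb$. By concavity,
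\[
1-S_{h-1}\ge1-e^{-pX}\ge p(1-e^{-X}).
\]
Thus $q(1-e^{-X})\le2\delta$. We conclude that $X=O(\delta)$ and $T_h\le2\delta$.

\paragraph{Atoms before $h$:}
For $i\le h$, each of $S_{i-1}$, $T_{i-1}$, $D_i$ and $\rho_i/\rho$ lies in $[1-X,1]$. Therefore
\[
w_i=\pb v_ie^{O(\delta)},\qquad \E_i[p]=qe^{O(\delta)}\qquad(i\le h).
\]
For $k<h$ we also have $v_k\le X$. Lemma~\ref{lem:pair} then gives $A(k,h)=1-q+O(\delta)$ and $\tau_k=1-\rho+O(\delta)$. Since $\delta/(1-\rho)=(1+\alpha)\delta$, both claims on $\tau_k$ follow. For any $i>k$, \eqref{eq:pair} gives
\begin{equation}\label{eq:r}
r(k,i)=(\rho/\pb)\,\E_i[p]\,e^{O(\delta)} .
\end{equation}
This proves the claim on $r(k,k')$. As $w_h=\pb e^{O(\delta)}$, it also proves the claim on $P(k,h)$.

Uniformly in $p$ we have $S_h=1-p+O(\delta)$, so $\E_l[p]\le\E_{h+1}[p]=q'e^{O(\delta)}$. If $\sum_{h<i<l}v_i\le\delta$, then also $S_{l-1}=1-p+O(\delta)$, and $\E_l[p]=q'e^{O(\delta)}$. With \eqref{eq:r}, these give both claims on $r(k,l)$.

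\paragraph{Atoms after $h$:}
The function $S'=S_{l-1}/(1-pv_h)$ is nonincreasing in $p$, so $\E[p^2S']\le q\E[pS']$. Hence
\begin{equation}\label{eq:star}
\E_l\Big[\frac{1-v_h}{1-pv_h}\Big]=\frac{(1-v_h)\E[pS']}{\E[pS'(1-pv_h)]}\le\frac{2\delta}{1-q}.
\end{equation}
By \eqref{eq:pair}, $P(l,h)\le C\delta w_l$. Moreover,
\[
1-A(l,h)=\E_l\Big[\frac{p(1-v_h)}{1-pv_h}\Big]=O(\delta).
\]

Now suppose $(1+\alpha)\delta\le\eta$. Both $\rho_l$ and $\sum_{i>h}v_i\rho_i$ are at most $\alpha T_h\le2\eta$. Thus
\[
D_l\ge1-X-\frac{1-v_h}{1-pv_h}-2\eta ,
\]
and \eqref{eq:pair} and \eqref{eq:star} give $\tau_l=1-O(\eta)$. Finally, take $l<l'$. Then $P(l,l')\le w_{l'}v_l\alpha T_{l-1}$. On the other hand, $S_{l-1}\ge(1-X)(1-p)T_{l-1}/T_h$, so
\[
w_l\ge v_l(1-X)\pb(1-q)T_{l-1}/T_h .
\]
Therefore $r(l,l')\le C\alpha\delta=C\rho(1+\alpha)\delta\le C\rho\eta$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

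Constants written as $C$ or $O(\cdot)$ do not depend on $\delta$, $\Gamma$ or the state. Let $\Lambda$ be the probability, given $\alpha$ and $\bm v$, that the observations in one copy receive the labels prescribed by $\lambda$. For a set $\mathcal A$ of states,
\begin{equation}\label{eq:joint}
\Pr(\C_\Gamma,\mathcal A)=\E\sum_\lambda 1_{\mathcal A}\,\Lambda^Rw_s\ \le\ \big(\sup_{\mathcal A}\Lambda\big)^{R-1}.
\end{equation}
The expectation is over the prior of $(\alpha,\bm v)$, and the inequality holds because $\sum_\lambda\Lambda\le1$. Put $\sigma=P(g,o)/w_g\le1$. Then
\begin{equation}\label{eq:fact}
\Lambda=\prod_cw_c^{M_c}\prod_{\{u,u'\}}F_{uu'},\qquad F_{uu'}=r(u,u')(\tau_u\tau_{u'})^t\tau_g^L\sigma^{L'},
\end{equation}
where the second product runs over the $m$ edges of $\Gamma^+$.

\paragraph{Step 1: irregular states.}
We show that $\Lambda\le\Lambda_0(C\delta)^m$ for these states. We begin with a bound that holds in every state. Let $X_k=v_1+\cdots+v_k$. Then $S_{k-1}\le e^2e^{-p(1+X_k)}$, and $pe^{-py}\le Cp^{-\kappa}y^{-1-\kappa}$ for $y>0$. Hence $w_k\le Cv_k(1+X_k)^{-1-\kappa}$. The exponent $\theta=(1+\kappa)t/(1+t)$ exceeds one by \eqref{eq:t}, so
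\[
\sum_k(v_kw_k^t)^{1/(1+t)}\le C\sum_kv_k(1+X_k)^{-\theta}\le C\int_0^\infty(1+y)^{-\theta}dy\le C .
\]
The arithmetic--geometric mean inequality now gives $\prod_{u\in V}v_uw_u^t\le(C/n)^{(1+t)n}$.

Consider the groups in item 1 of the design. A group $(u,u')$ with distinct $u,u'\in V$ has probability at most $v_uv_{u'}$ by Lemma~\ref{lem:pair}. Any group containing $u$ has probability at most $w_u\le v_u$. We bound the probabilities of the groups $(s,s)$ and $(g,g)$ by one. Item 1 therefore contributes at most
\[
\prod_{u\in V}(v_uw_u^t)^d\le(C/n)^{(1+t)dn}\le(CZ)^{(2+2t)m}\prod_{u\in U}f_u^{(1+t)\deg u},
\]
with degrees taken in $\Gamma^+$. The last step uses $f_u\ge1/(Zn)$ for $u\in V$, $f_s,f_g\ge x_*/Z$, and $\vol(U)=2m$.

Put $M'_c=M_c-(1+t)\deg c$ for $c\in U$, and $M'_c=M_c$ otherwise. Their sum is $M'=M-(2+2t)m\ge M/2$. Items 2 and 3 contribute $(\tau_g^L\sigma^{L'})^m\prod_cw_c^{M'_c}$. Since $\sum_cw_c\le1$, Pinsker's inequality gives
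\begin{align*}
\prod_cw_c^{M'_c}&\le e^{-2M'(M_o/M'-w_o)^2}\prod_c\Big(\frac{M'_c}{M'}\Big)^{M'_c}\\
&\le e^{-M(f_o-w_o)_+^2}\,e^{M-M'}\prod_cf_c^{M'_c}.
\end{align*}
Here we used $M_o/M'\ge f_o$, $M'_c\le M_c$ and $(M/M')^{M'}\le e^{M-M'}$. Multiplying the contributions and substituting $Z=\delta^{-3}$, we obtain
\begin{equation}\label{eq:crude}
(\Lambda/\Lambda_0)^{1/m}\le C\delta^{-6-6t}\,\tau_g^L\sigma^{L'}\exp\{-\delta^{-3}(f_o-w_o)_+^2\}.
\end{equation}

Suppose first that $w_o<\pb(1-2\delta)$. Then $f_o-w_o\ge\pb\delta-\delta^3\ge\pb\delta/2$. The right side of \eqref{eq:crude} is at most $C\delta^{-6-6t}e^{-\pb^2/(4\delta)}\le C\delta$.

Otherwise, part 1 of Lemma~\ref{lem:bar} applies with $h=\lambda(o)$. If $\lambda(g)>\lambda(o)$, then $\sigma\le C\delta$. If $\lambda(g)<\lambda(o)$ and $1+\alpha>\delta^{-\xi}$, then $\tau_g\le C\delta^\xi$. In either case $\tau_g^L\sigma^{L'}\le C\delta^{\xi L}=C\delta^{7+6t}$, and \eqref{eq:crude} is again at most $C\delta$.

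\paragraph{Step 2: regular states.}
Gibbs' inequality gives $\prod_cw_c^{M_c}\le\Lambda_0$. Put $F_0=e^{\psi(\rho,0)}$ and $B=(q'/q)(1-\rho)^{-t}$, so that $e^{\psi(\rho,x)}=F_0B^x$. By part 2 of Lemma~\ref{lem:bar},
\begin{equation}\label{eq:edge}
F_{uu'}\ \begin{cases}
=F_0\,e^{O(\eta)}&\text{if neither end is in }I,\\
\le F_0B\,e^{O(\eta)}&\text{if exactly one end is in }I,\\
\le C\eta\,F_0B^2&\text{if both ends are in }I.
\end{cases}
\end{equation}
Let $m_I$ be the number of edges with both ends in $I$. Then
\[
\Lambda\le\Lambda_0\,e^{C\eta m}F_0^mB^{\vol(I)}(C\eta)^{m_I}.
\]
At most $2m_I$ vertices are deleted to form $I^\circ$, so $0\le\vol(I)-\vol(I^\circ)\le2dm_I$. Also $B\le(1+\alpha)^t\le\delta^{-\xi t}$. Therefore
\[
B^{\vol(I)-\vol(I^\circ)}(C\eta)^{m_I}\le(C\delta^{-1/4}\delta^{1/2})^{m_I}\le1
\]
for small $\delta$. We have shown that
\begin{equation}\label{eq:reg}
\Lambda\le\Lambda_0\exp\big[m\{\psi(\rho,x(I^\circ))+C\eta\}\big].
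\end{equation}

\paragraph{Step 3: a lower bound.}
Let $I\subseteq V\cup\{s\}$ be independent in $\Gamma^+$, with $x(I)=\hat x$. Give the labels $1,\ldots,K$ to the clusters in the order $U\setminus I$, $o$, $I$, fillers. Identify each cluster with its label, and let $h$ be the label of $o$. With $\zeta=\delta^4$, consider the event
\begin{equation}\label{eq:box}
(1-2\zeta)f_k\le w_k\le(1-\zeta)f_k,\qquad k=1,\ldots,K .
\end{equation}
Write $w_k=v_k\omega_k$, where $\omega_k=\E[pS_{k-1}]\le1$ depends only on $v_1,\ldots,v_{k-1}$. Note that
\[
\omega_1=\pb,\qquad \omega_{k+1}\ge\omega_k-w_k,\qquad \E[S_{k-1}]=1-\sum_{i<k}w_i,\qquad \sum_{u\in U}f_u=Q\delta^3 .
\]
We claim that $\omega_k\ge f_k$ whenever \eqref{eq:box} holds for the indices below $k$.
\begin{itemize}
\item If $k\le h$, then $\omega_k\ge\pb-Q\delta^3\ge\pb(1-\delta)\ge f_k$.
\item We have $\omega_{h+1}\ge\E[p(1-p)S_{h-1}]\ge\pb(1-q)-\sum_{i<h}w_i$. For $k\in I$ it follows that $\omega_k\ge\pb(1-q)-Q\delta^3\ge f_k$. This also shows that $\sum_{k\in I}v_k\le C\delta^3\le\delta$ on the event \eqref{eq:box}.
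\item If $k$ is a filler, then $\E[S_{k-1}]\ge\zeta$. Choose $p_0>0$ with $\nu((0,p_0))\le\zeta/2$. Then $\omega_k\ge p_0\zeta/2\ge1/M=f_k$ for large $n$.
\end{itemize}
So the $k$th condition in \eqref{eq:box} asks $v_k$ to lie in a subinterval of $(0,1-\zeta]$ of length at least $\zeta/M$. Restrict $\gamma$ to a compact subset of $(0,\infty)$ with positive prior probability. The $\mathrm{Beta}(1,\gamma)$ density is then bounded below on $(0,1-\zeta]$ by a positive constant that depends on $\delta$.

If $\alpha$ is random, require also that $|\rho-\rho(\hat x)|\le\delta$. The point $\rho(\hat x)$ lies in a compact subset of $(0,1)$ that does not depend on $\delta$ or $\Gamma$. Hence $\psi(\rho,\hat x)\ge\Psi(\hat x)-C\delta$, and $1+\alpha\le\delta^{-\xi}$ for small $\delta$. Both statements also hold when $\alpha$ is fixed. Together, all the requirements have prior probability at least $(c_\delta/M)^{K+1}$, for some $c_\delta>0$ that does not depend on $\Gamma$.

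The resulting states are regular, since $(1-2\zeta)f_o\ge\pb(1-2\delta)$. No edge has both ends in $I$. By the last claim of Lemma~\ref{lem:bar}, the middle line of \eqref{eq:edge} holds with equality. Moreover,
\[
\prod_cw_c^{M_c}\ge\Lambda_0(1-2\zeta)^M\ge\Lambda_0e^{-4\delta m},\qquad w_s\ge\frac1{2M}.
\]
Since $K\le M\le Zdn$ and $R=n^2$, the factor $(c_\delta/M)^{K+1}/(2M)$ is at least $e^{-\eta Rm}$ for large $n$. The equality in \eqref{eq:joint} and the factorization \eqref{eq:fact} now give
\begin{equation}\label{eq:low}
\Pi(\C_\Gamma)\ge\Lambda_0^R\exp\big[Rm\{\Psi(\hat x)-C\eta\}\big].
\end{equation}

\paragraph{Step 4: conclusion.}
Let $C_2$ serve as the constant in both \eqref{eq:reg} and \eqref{eq:low}, and put $C_1=2C_2+2$. Take $\delta$ so small that $C_1\eta\le1$ and, by Step 1, irregular states have $\Lambda\le\Lambda_0e^{m\{\Psi(0)-1\}}$.

Suppose that $\Lambda\le\Lambda_0e^{my}$ on a set $\mathcal A$, where $y\ge\Psi(0)-1$. Since $\Lambda_0\ge M^{-M}$, \eqref{eq:joint} gives, for large $n$,
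\begin{equation}\label{eq:up}
\Pr(\C_\Gamma,\mathcal A)\le\Lambda_0^Re^{Rm(y+\eta)}.
\end{equation}
For the set of all states we may take $y=\Psi(\hat x)+C_2\eta$, by \eqref{eq:reg} and \eqref{eq:slope}. With \eqref{eq:low}, this proves part 1. For the set of states that violate part 2 we may take $y=\Psi(\hat x)-(C_1-C_2)\eta$. Dividing \eqref{eq:up} by \eqref{eq:low} bounds the posterior probability of this set by $e^{-\eta Rm}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

Take $\eps=1/4$, and take $\delta$ small enough for Proposition~\ref{prop:main} with $C_1\eta\le\eps_*/4$. Graphs of bounded size can be decided directly, so assume $n$ is large. The number
\[
\Theta=R\log\Lambda_0+Rm\Psi(x_*dn/m)
\]
can be computed within an additive error of one in polynomial time. In the NO case $\hat x=x_*dn/m$, so
\[
\log\Pi(\C_\Gamma)\le\Theta+\tfrac14\eps_*Rm .
\]
In the YES case $\hat x\ge x_*dn/m+\eps_*$, because $m\le dn$. By \eqref{eq:slope},
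\[
\log\Pi(\C_\Gamma)\ge\Theta+\tfrac34\eps_*Rm .
\]
Put $c_0=\eps_*/(24Z)$. As $N\le3RZm$, we have $c_0N\le\eps_*Rm/8$. An approximation within the factor $e^{c_0N}$ therefore decides \eqref{eq:gap}. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

Constants here depend only on $p$, $\alpha$ and $\gamma$. Fix $\bm v$, distinct labels $\lambda$ for the clusters, and a group $j$. Let $e_k$ be the number of its observations with label $k$, and let $\bar e_k=\sum_{l>k}e_l$. The probability $P_j$ of its labels is $\prod_k\E[(\pi'_{jk})^{e_k}(1-\pi'_{jk})^{\bar e_k}]$. Put
\[
H_k=\frac{(\alpha\beta_k)_{e_k}(\alpha T_k)_{\bar e_k}}{(\alpha T_{k-1})_{e_k+\bar e_k}}\le1,\qquad W_j=\frac{\prod_ke_k!}{n_j!}.
\]
The $k$th factor of $P_j$ is $pH_k$ if $e_k>0$, and $1-p+pH_k\ge H_k$ otherwise. For $0<y\le\alpha$ and $r\ge1$,
\[
y(r-1)!\le(y)_r\le y(1+\alpha)^{r-1}(r-1)! .
\]
Since $\prod_kH_k=\prod_k(\alpha\beta_k)_{e_k}/(\alpha)_{n_j}$, we obtain
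\begin{equation}\label{eq:gl}
P_j\ge C^{-n_j}W_j\prod_{k:e_k>0}\beta_k .
\end{equation}

For an upper bound, let $l$ be the largest label in the group. The factors with $k>l$ equal one, and the $l$th factor is at most $pv_l$. For $k<l$ with $e_k=0$, the factor is at most $1-pv_k$. For $k<l$ with $e_k>0$, it is at most
\[
p\,(\alpha\beta_k)_{e_k}\,(1-v_k)\,\frac{(\bar e_k-1)!}{(\bar e_k+e_k-1)!}.
\]
The ratios of factorials telescope to $(e_l-1)!/(n_j-1)!$. The terms $pv_l$, $1-pv_k$ and $1-v_k$ multiply to at most $w_l$. Also $p\beta_k\le w_k$. Hence
\begin{equation}\label{eq:gu}
P_j\le C^{n_j}W_j\prod_{k:e_k>0}w_k .
\end{equation}
Multiply \eqref{eq:gl} and \eqref{eq:gu} over $j$, sum over $\lambda$, and average over $\bm v$. This gives
\[
C^{-N}\,\E\sum_\lambda\prod_c\beta_{\lambda(c)}^{N_c}\ \le\ \frac{\Pi(\C)}{\prod_jW_j}\ \le\ C^N\,\E\sum_\lambda\prod_cw_{\lambda(c)}^{N_c}.
\]
By the Ewens formula \citep{pitman2006}, the expectation on the left is $\gamma^K\prod_c(N_c-1)!/(\gamma)_{N_+}$. This is at least $C^{-N}\prod_cN_c!/N_+!$, which proves the lower bound.

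The weights $w_k$ are built from i.i.d.\ sticks distributed as $\chi=pv_1$. Summing geometric series over the unused labels shows that the expectation on the right equals
\begin{equation}\label{eq:regen}
\sum_{\text{orders}}\ \prod_{i=1}^K\frac{\E[\chi^{r_i}(1-\chi)^{\bar r_i}]}{1-\E[(1-\chi)^{r_i+\bar r_i}]}.
\end{equation}
The sum is over the $K!$ orders of the clusters, $r_1,\ldots,r_K$ are the $N_c$'s in that order, and $\bar r_i=\sum_{i'>i}r_{i'}$. This is the standard formula for i.i.d.\ sticks \citep{gnedin2005}. We use it in place of the expression printed in Theorem 3 of \citet{bi2023}, whose last denominator is zero.

Each denominator in \eqref{eq:regen} is at least $\E[\chi]>0$. Let $\mathcal B(r,\bar r)=\int_0^1y^r(1-y)^{\bar r}dy$. The density of $\chi$ is bounded on $(0,p/2]$, and
\[
\mathcal B(r,\bar r)\ge\frac{(p/2)^{r+1}}{r+1}(1-p/2)^{\bar r}.
\]
Therefore, for $r\ge1$,
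\[
\E[\chi^r(1-\chi)^{\bar r}]\le C\mathcal B(r,\bar r)+(1-p/2)^{\bar r}\le C^r\mathcal B(r,\bar r).
\]
So \eqref{eq:regen} is at most $C^N$ times its value for uniform sticks. By the Ewens formula with parameter one, that value is $\prod_c(N_c-1)!/N_+!$. This proves the upper bound. \qed

\subsection{Proof of Theorem \ref{th:post}}\label{app:post}

The groups are independent given $\alpha$ and $\bm v$. Hence $\mathrm{Tie}_j$ and $\mathrm{Abs}_{jc}$ are the posterior means of $\tau_{z_{1j}}$ and $A(z_{1j},\lambda(c))$. The stated ranges follow from Lemma~\ref{lem:pair}.

For hardness, build $\C_\Gamma$ with the given $\eps$ and with $C_1\eta\le\eps_*/4$. Let $j$ be the query group and $c=o$. Consider a state as in part 2 of Proposition~\ref{prop:main}, and write $x=x(I^\circ)\le\hat x$. Then
\begin{equation}\label{eq:sand}
\Psi(\hat x)-C_1\eta\le\psi(\rho,x)\le\Psi(x)\le\Psi(\hat x).
\end{equation}
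By \eqref{eq:slope}, $x\ge\hat x-\eps_*/4$. Since $m\le dn$, it follows that
\begin{equation}\label{eq:vol}
\vol(I^\circ)/d\ \ge\ \max\{\ind(\Gamma),x_*n\}-\eps_*n/4 .
\end{equation}

In the NO case, the right side of \eqref{eq:vol} exceeds $\ind(\Gamma)$. So $I^\circ$ is not an independent set of $\Gamma$, and $s$ lies after the anchor. Lemma~\ref{lem:bar} gives $\tau_s\ge1-C\eta$ and $A(s,o)\ge1-C\delta$.

In the YES case, the right side of \eqref{eq:vol} exceeds $x_*n=\vol(\{s\})/d$. So $s$ lies before the anchor, and $I^\circ$ is an independent set of $\Gamma$ with more than $x_*n$ vertices. Lemma~\ref{lem:bar} gives $\tau_s\le1-\rho+C\delta$ and $A(s,o)\le1-q+C\delta$. If $\alpha$ is fixed, then $1-\rho=\tau_{\min}$. If $\alpha$ is random, then $\partial^2\psi/\partial\rho^2\le-1$ and \eqref{eq:sand} give $|\rho-\rho(x)|\le(2C_1\eta)^{1/2}$. In that case $1-\rho\le\eps/2+(2C_1\eta)^{1/2}$.

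All other states have total posterior probability at most $e^{-\eta Rm}$. Taking $\delta$ small and then $n$ large proves parts 1 and 2.

For part 3, run the supposed sampler on $\C_\Gamma$. Accept if the returned labels induce $\C_\Gamma$ and their set $I^\circ$ is an independent set of $\Gamma$ with more than $x_*n$ vertices. This test takes polynomial time and never accepts in the NO case. In the YES case it accepts with probability at least $\eps-e^{-\eta Rm}\ge\eps/2$ for large $n$. A constant number of repetitions solves \eqref{eq:gap} with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

Number the clusters of $\C_\Gamma$ as $c=1,\ldots,K$. Give every observation in cluster $c$ the value $\mu_0+Y^c$, where $Y=2^{N^2}$. These data have polynomial length. We show that the posterior probability of the partition $\C_\Gamma$ tends to one.

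Consider a block $\mathsf b$ of $k$ observations with centered values $\tilde y_i=y_i-\mu_0$. Its marginal density is
\[
(2\pi)^{-k/2}\Big(\frac{\kappa_0}{\kappa_0+k}\Big)^{1/2}\frac{b_0^{a_0}\,\Gamma(a_0+k/2)}{\Gamma(a_0)}\Big[b_0+\frac12\sum_i\tilde y_i^2-\frac{(\sum_i\tilde y_i)^2}{2(\kappa_0+k)}\Big]^{-a_0-k/2},
\]
where $\Gamma(\cdot)$ is the gamma function. Let $c(\mathsf b)$ be the largest cluster number represented in $\mathsf b$. By the Cauchy--Schwarz inequality, the bracket lies between $\kappa_0Y^{2c(\mathsf b)}/\{2(\kappa_0+N)\}$ and $(b_0+N)Y^{2c(\mathsf b)}$. Hence, uniformly over partitions $\C'$, the likelihood of $\C'$ is
\[
Y^{-\Delta(\C')}e^{O(N\log N)},\qquad \Delta(\C')=\sum_{\mathsf b\in\C'}c(\mathsf b)\,(2a_0+|\mathsf b|).
\]
Let $k_c$ be the number of blocks of $\C'$ with $c(\mathsf b)=c$, and let $\mathsf b_i$ be the block containing observation $i$. Then
\[
\Delta(\C')-\Delta(\C_\Gamma)=\sum_{c=1}^K\Big[2a_0c\,(k_c-1)+\sum_{i\in c}\{c(\mathsf b_i)-c\}\Big].
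\]
Each cluster has at least $R=n^2$ observations, and $K\le Zdn$. There are three cases for the $c$th term.
\begin{itemize}
\item If $k_c=0$, it is at least $R-2a_0K\ge1$ for large $n$.
\item If $k_c\ge2$, it is at least $2a_0$.
\item If $k_c=1$, it is a nonnegative integer. It vanishes only if all of cluster $c$ lies in the unique block with $c(\mathsf b)=c$.
\end{itemize}
All terms vanish only when $\C'=\C_\Gamma$. Every other partition therefore has $\Delta(\C')\ge\Delta(\C_\Gamma)+\min(1,2a_0)$.

By \eqref{eq:low} and $\Lambda_0\ge M^{-M}$, we have $\Pi(\C_\Gamma)\ge e^{-O(N\log N)}$. The posterior odds against $\C_\Gamma$ are thus at most
\[
Y^{-\min(1,2a_0)}e^{O(N\log N)}\longrightarrow0 .
\]
Given the partition, the data are independent of the labels and weights, because the atoms are i.i.d. So the posterior of the labels and weights given the data is within $o(1)$, in total variation, of their posterior given $\C_\Gamma$. Both claims now follow from the argument of Appendix~\ref{app:post}, applied with $\eps/2$ to the query group and to any observation in the anchor cluster. \qed

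\end{document}
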